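\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,float}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\TV}{d_{TV}}
\newcommand{\Err}{\mathrm{Error}}

\title{Auditing Differential Privacy of Log-Concave Outputs in Fixed Dimension: Additive Noise Saves Exactly One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Ma showed that black-box auditing of $f$-differential privacy is impossible in general, but possible at nearly the root-$n$ rate for scalar outputs with a monotone likelihood ratio. For additive noise, their assumption amounts to log-concavity. We determine how far their guarantee extends to vector outputs. Consider a fixed pair of datasets and unknown log-concave additive noise in a fixed dimension $d\geqslant2$. Up to logarithmic factors, detecting a violation of size $\gamma$ takes $\gamma^{-(d+3)/2}$ samples for $(\epsilon,\delta)$-DP with $\epsilon>0$ and $0\leqslant\delta<1/2$, and $\gamma^{-\max\{2,(2d+3)/4\}}$ samples for Gaussian DP. The root-$n$ rate is therefore lost in dimension two for the first claim and in dimension three for the second. For two unrelated log-concave outputs, the same formulas hold with $d+1$ in place of $d$. The lower bounds for additive noise hold even if the shift is known. The upper bounds are attained by one auditor, not a computationally efficient one, whose type I error is controlled without assumptions.
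\end{abstract}

\section{Introduction}
A privacy guarantee is proved for an algorithm, but what is deployed is code, often behind an interface. A black-box auditor runs that code on two neighboring datasets and must decide from the outputs whether the guarantee holds. \citet{SM} cast this task as a minimax test about the trade-off function. They proved that no auditor controls both types of error without assumptions. They also proved that a threshold auditor does so when the outputs are scalar and have a monotone likelihood ratio (MLR), and they asked which other assumptions would suffice.

Their leading examples are the Gaussian and Laplace mechanisms. More generally, a location family on the line has an MLR exactly when its density is log-concave. Many mechanisms, however, release a vector $\mathcal A(D)=\mathsf h(D)+Z$. When $Z$ is log-concave, much of the MLR structure survives. The likelihood ratio is monotone on every line parallel to the shift $\mathsf h(D')-\mathsf h(D)$, and every scalar linear projection of the output has an MLR. One might hope that the root-$n$ rate survives too. We show that in general it does not, and we find the rates that replace it.

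\paragraph{Main contributions.}
Fix the dimension and the claim, with $\epsilon>0$, $0\leqslant\delta<1/2$ and $\mu>0$. We prove that the number of samples needed to detect a violation of size $\gamma$ is $\gamma^{-\kappa}$, up to powers of $\ln(1/\gamma)$, with the following exponents.
\begin{center}
\begin{tabular}{lcc}
\hline
Outputs in $\R^d$ & $(\epsilon,\delta)$-DP & $\mu$-Gaussian DP\\
\hline
Additive log-concave noise, $d\geqslant2$ & $(d+3)/2$ & $\max\{2,(2d+3)/4\}$\\
Two log-concave densities, $d\geqslant1$ & $(d+4)/2$ & $\max\{2,(2d+5)/4\}$\\
\hline
\end{tabular}
\end{center}
\begin{itemize}
\item We prove the four lower bounds with both hypotheses inside the stated class. They cover pure DP.
\item We match them with one auditor, which is told neither the class nor the shift. Its analysis shows that additive structure removes exactly one dimension from the problem.
\item We deduce a lower bound on the width of confidence bands that are valid over either class.
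\end{itemize}

\subsection{Related work}
The closest work is \citet{SWM}. They show that finite VC dimension characterizes testability when the Neyman--Pearson regions lie in a prescribed class of sets, and they prove nearly matching local rates under MLR. They also give finite-sample guarantees for univariate log-concave pairs, so our upper bound for $d=1$ concerns a case they already treat. \citet{LO} find minimax rates on finite alphabets, and \citet{Askin} audit by kernel density estimation. Learning a score on one sample and testing it on another is an established device; see \citet{Sniper} and \citet{Koskela}. Log-concave mechanisms are studied by \citet{AD} and \citet{Vinterbo}. We know of no earlier minimax auditing rates for multivariate log-concave outputs.

Log-concave density estimation is studied by \citet{KS}, \citet{DKS} and \citet{KDR}. The exponent $(d+4)/2$ is the familiar one for learning such a density in total variation, and we claim no novelty for that upper bound. The other three exponents are smaller, so they do not follow from a total variation guarantee.

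Our lower bounds use moment matching \citep{LNS,CL,WY}, in a one-sided form similar to that of \citet{BCG}. The upper bounds use a margin condition \citep{MT,AT}, which here is derived rather than assumed. Their geometric part is a functional relative of the Macbeath region estimates of \citet{BL}.

\section{Background and Problem Formulation}
\subsection{$f$-Differential Privacy}
Let $P=\mathcal A(D)$ and $Q=\mathcal A(D')$ have densities $p$ and $q$ with respect to a common measure, and write $\ell=\ln(q/p)$. The trade-off function $T(P,Q)(x)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $x$ \citep{DRS}. The pair is \emph{point $f$-DP} if $T(P,Q)\geqslant f$. The claims of $(\epsilon,\delta)$-DP and $\mu$-Gaussian DP correspond to
\[
f_{\epsilon,\delta}(x)=\max\{0,\,1-\delta-e^\epsilon x,\,e^{-\epsilon}(1-\delta-x)\},\qquad G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1)).
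\]
We work with the Bayes risks, for $\omega\in[0,1]$,
\[
R_{P,Q}(\omega)=\int\min\{\omega p,(1-\omega)q\},\qquad R_f(\omega)=\min_{x\in[0,1]}\{\omega x+(1-\omega)f(x)\}.
\]

\begin{definition}[Size of a Violation]
$\Delta_f(P,Q)=\max_{\omega\in[0,1]}\{R_f(\omega)-R_{P,Q}(\omega)\}$.
\end{definition}

Extend $f$ by zero beyond $1$ and put $g_\gamma(x)=(f(x+\gamma)-\gamma)_+$. The epigraph of $f$ is the intersection of the half-planes $\omega x+(1-\omega)y\geqslant R_f(\omega)$. Hence $\Delta_f=0$ if and only if $T(P,Q)\geqslant f$, and $\Delta_f>\gamma$ if and only if $T(P,Q)\ngeqslant g_\gamma$. For this buffer, the rate under MLR is $\gamma\asymp n^{-1/2}$ \citep[Section 3]{SWM}.

\subsection{Black-Box Auditing of Log-Concave Outputs}
\begin{definition}[Output Classes]
$\cL_d$ is the class of all pairs of log-concave Lebesgue densities on $\R^d$. The subclass $\cS_d$ consists of the pairs with $q=p(\cdot-v)$ for some $v\in\R^d$.
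\end{definition}

No moment, support or smoothness conditions are imposed. An auditor $\pi$ sees independent samples from $P$ and $Q$, and accepts or rejects the claim.

\begin{definition}[Type I and Type II Errors]
For a class $\cP$ of pairs,
\[
\Err_I(\pi,f;\cP)=\sup_{\cP:\ \Delta_f=0}\mathbb P(\pi\text{ rejects}),\qquad
\Err_{II}(\pi,g_\gamma;\cP)=\sup_{\cP:\ \Delta_f>\gamma}\mathbb P(\pi\text{ accepts}).
\]
\end{definition}

Throughout, $m\geqslant1$ is fixed and $\cP$ is either $\cS_{m+1}$ or $\cL_m$. The output dimension is denoted by $d$, so $d=m+1$ or $d=m$ respectively.

\section{A Shape-Constrained DP Auditing Mechanism}
Algorithm~\ref{alg} learns a scalar score and then applies a threshold audit to it. Fix a sequence of log-concave densities that is $L^1$-dense among all log-concave densities on $\R^d$. It serves only to make the estimator well defined.

\begin{algorithm}[ht]
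\caption{Log-concave point privacy auditor}\label{alg}
\begin{enumerate}
\item \textbf{Input:} a level $\alpha\in(0,1)$, a claim $f$, and $2n$ samples from each of $P$ and $Q$.
\item \textbf{Initialize:} $\zeta^2=\frac4n\ln\big(8n(2n+1)^{(d+2)^2}\big)$ and $\varepsilon_n=\sqrt{\ln(8/\alpha)/(2n)}$. Let $P_n,Q_n$ and $P_n',Q_n'$ be the empirical measures of the first and second halves of the samples.
\item \textbf{Fit:} let $\hat p$ be the first density in the sequence such that
\[
\big|\hat P(E)^{1/2}-P_n(E)^{1/2}\big|\leqslant2\zeta\quad\text{for all ellipsoids }E,
\]
or the first of the whole sequence if there is none. Define $\hat q$ likewise.
\item \textbf{Score:} $S=\hat q/(\hat p+\hat q)$, with $0/0=1/2$.
\item \textbf{Reject} if, for some $\omega\in[0,1]$,
\[
\omega P_n'(S>\omega)+(1-\omega)Q_n'(S\leqslant\omega)<R_f(\omega)-\varepsilon_n.
\]
Otherwise \textbf{accept}.
\end{enumerate}
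\end{algorithm}

As with the auditor of \citet{SM}, assumptions are needed only for power.

\begin{theorem}\label{thm:I}
For every pair of distributions on $\R^d$ with $T(P,Q)\geqslant f$, Algorithm~\ref{alg} rejects with probability at most $\alpha$.
\end{theorem}
\noindent The proof is in Appendix~\ref{app:I}.

\subsection{Limits on the Type II Error for Vector Outputs}
\begin{theorem}\label{thm:lower}
Let $\cP$ be $\cS_{m+1}$ or $\cL_m$, and let either
\begin{enumerate}
\item[(i)] $f=f_{\epsilon,\delta}$ with $\epsilon>0$ and $0\leqslant\delta<1/2$, and $\kappa=(m+4)/2$; or
\item[(ii)] $f=G_\mu$ with $\mu>0$, and $\kappa=\max\{2,(2m+5)/4\}$.
\end{enumerate}
There is a constant $C=C(m,f)$ such that, if $\gamma\to0$ and $n\leqslant\gamma^{-\kappa}(\ln(1/\gamma))^{-C}$, then
\[
\inf_\pi\big\{\Err_I(\pi,f;\cP)+\Err_{II}(\pi,g_\gamma;\cP)\big\}\to1.
\]
The infimum is over all auditors that use $n$ samples from each distribution. For $\cS_{m+1}$, the conclusion holds even if the shift is known.
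\end{theorem}
\noindent The proof is in Appendix~\ref{app:lower}. The following informal example explains the exponents.

\begin{example}
Write the noise as $(y,t)\in\R^m\times\R$, with the shift acting on $t$. Start from Gaussian noise in $y$ and Laplace noise in $t$, so that $\ell=\epsilon$ on a set of constant mass. Now let the slope of the log-density in $t$ vary with $y$ by about $a$. Convexity permits independent choices on cells of side about $\sqrt a$. There are $a^{-m/2}$ cells, and reading one takes $a^{-2}$ points. The violation has size about $a$, which suggests $n\approx\gamma^{-(m+4)/2}$.

A pair that nearly attains a Gaussian claim can put only mass $O(a)$ where $\ell$ is within $a$ of the critical value. We hide this mass in a curved layer of thickness $\rho\approx a$ at the edge of the support. There the cells can have thickness $\rho\sqrt a$ and width $\sqrt{\rho a}$. Reading a cell now takes $n\approx a^{-(2m+5)/2}$ samples in all, and the violation has size $\rho a\approx a^2$.
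\end{example}

\subsection{Small Type II Error under Log-Concavity}
\begin{theorem}\label{thm:upper}
Let $\cP$ be $\cS_{m+1}$ or $\cL_m$, and let $f$ be any trade-off function other than $1-x$. There are constants $C=C(m,f)$ and $n_0=n_0(m,f,\alpha)$ such that, for $n\geqslant n_0$, Algorithm~\ref{alg} has $\Err_{II}(\pi,g_\gamma;\cP)\leqslant\alpha$ whenever
\[
\gamma\geqslant n^{-2/(m+4)}(\ln n)^C.
\]
If $f=G_\mu$, it suffices that
\[
\gamma\geqslant\big(n^{-1/2}+n^{-4/(2m+5)}\big)(\ln n)^C.
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{app:upper}. It has three steps.
\begin{enumerate}
\item Step 1: A log-concave fit that matches the masses of ellipsoids is accurate at a point, unless the approximate subdifferential of $-\ln p$ is large there.
\item Step 2: An error matters only where $\ell$ is close to the critical value. For additive noise, such points either form a set that is thin along the shift, or have subgradients confined to a thin slab. Either alternative saves a dimension.
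\item Step 3: For a Gaussian claim, the pair inherits a margin condition from the claim at the place where the violation is largest.
\end{enumerate}

\section{Limits on Confidence Bands for the Trade-Off Function}
\citet{SM} also construct confidence bands under MLR. Theorem~\ref{thm:lower} limits their multivariate analogues.

\begin{theorem}\label{thm:band}
Let $\cP$ be $\cS_{m+1}$ or $\cL_m$. Suppose that functions $f^{lower},f^{upper}:[0,1]\to[0,1]$, computed from $n$ samples of each distribution, enclose $T(P,Q)$ with probability at least $1-\alpha$ for every pair in $\cP$. Put $\gamma_n=n^{-2/(m+4)}(\ln n)^{-C}$, with $C=C(m)$ large enough. Then for some pair in $\cP$, with probability at least $1-2\alpha-o(1)$,
\[
f^{lower}(x)<f^{upper}(x+\gamma_n)-\gamma_n\quad\text{for some }x\in[0,1-\gamma_n].
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{app:band}.

\section{Conclusions and discussions}
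For additive log-concave noise, the root-$n$ rate holds up to logarithms only in dimension one for $(\epsilon,\delta)$-DP with $\epsilon>0$ and $\delta<1/2$, and only in dimensions one and two for Gaussian DP. In every fixed dimension both errors can still be controlled, and we have found the optimal exponents for these claims.

Our constants depend on the dimension, and our powers of the logarithm are not sharp. We do not know whether a polynomial-time auditor attains these rates. We also leave open whether Theorem~\ref{thm:band} is attained uniformly over $\cS_{m+1}$.

\begin{thebibliography}{99}
\bibitem[Askin et al.(2025)]{Askin} \"O. Askin, H. Dette, M. Dunsche, T. Kutta, Y. Lu, Y. Wei and V. Zikas. General-purpose $f$-DP estimation and auditing in a black-box setting. \emph{USENIX Security}, 2025.
\bibitem[Audibert and Tsybakov(2007)]{AT} J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 2007.
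\bibitem[Awan and Dong(2022)]{AD} J. Awan and J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. arXiv:2206.04572.
\bibitem[B\'ar\'any and Larman(1988)]{BL} I. B\'ar\'any and D. Larman. Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 1988.
\bibitem[Bichsel et al.(2021)]{Sniper} B. Bichsel, S. Steffen, I. Bogunovic and M. Vechev. DP-Sniper: Black-box discovery of differential privacy violations using classifiers. \emph{IEEE S\&P}, 2021.
\bibitem[Blanchard et al.(2018)]{BCG} G. Blanchard, A. Carpentier and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electron. J. Stat.} 12, 2018.
\bibitem[Boucheron et al.(2005)]{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem[Cai and Low(2011)]{CL} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
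\bibitem[Diakonikolas et al.(2017)]{DKS} I. Diakonikolas, D. Kane and A. Stewart. Learning multivariate log-concave distributions. \emph{COLT}, 2017.
\bibitem[Dong et al.(2022)]{DRS} J. Dong, A. Roth and W. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B} 84, 2022.
\bibitem[Geng et al.(2020)]{Geng} Q. Geng, W. Ding, R. Guo and S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. \emph{AISTATS}, 2020.
\bibitem[Kim and Samworth(2016)]{KS} A. Kim and R. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44, 2016.
\bibitem[Koskela(2026)]{Koskela} A. Koskela. $f$-differential privacy auditing without distributional assumptions. arXiv:2612.15603.
\bibitem[Kur et al.(2019)]{KDR} G. Kur, Y. Dagan and A. Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.
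\bibitem[Lepski et al.(1999)]{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem[Liu and Oh(2019)]{LO} X. Liu and S. Oh. Minimax rates of estimating approximate differential privacy. arXiv:1905.10335.
\bibitem[Mammen and Tsybakov(1999)]{MT} E. Mammen and A. Tsybakov. Smooth discrimination analysis. \emph{Ann. Statist.} 27, 1999.
\bibitem[Massart(1990)]{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
\bibitem[Shi and Ma(2025)]{SM} K. Shi and C. Ma. Auditing differential privacy in the black-box setting. arXiv:2503.12045.
\bibitem[Shi et al.(2026)]{SWM} K. Shi, Q. Wang and C. Ma. When are trade-off functions testable from finite samples? arXiv:2605.10774.
\bibitem[Vinterbo(2022)]{Vinterbo} S. Vinterbo. Differential privacy for symmetric log-concave mechanisms. arXiv:2202.11393.
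\bibitem[Wu and Yang(2016)]{WY} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:I}}\label{app:I}
Condition on the first halves of the samples, so that $S$ is fixed. An empirical distribution function deviates uniformly by more than $\varepsilon_n$ with probability at most $2e^{-2n\varepsilon_n^2}=\alpha/4$ \citep{Massart}. So with probability at least $1-\alpha/2$, for all $\omega$, the statistic in the last step of the algorithm is within $\varepsilon_n$ of
\begin{equation}\label{risk}
\omega P(S>\omega)+(1-\omega)Q(S\leqslant\omega).
\end{equation}
This quantity is at least $R_{P,Q}(\omega)$, which under the claim is at least $R_f(\omega)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\subsection{Common ingredients}
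Let $a\to0$. Constants $C,c_1>0$ depend only on $m$ and $f$, and ``whp'' means with probability tending to one. Put $\rho=1$ in case (i) and $\rho=aM^{-5}$ in case (ii), where
\[
M=\lceil\ln(1/a)\rceil,\qquad \beta=aM^{-6},\qquad h=\sqrt a\,M^4,\qquad \gamma_0=a\rho M^{-4}.
\]

\paragraph{Priors.}
Let $j$ be uniform on $\{0,\dots,M-1\}$. Let $\nu_0$ and $\nu_1$ be the laws of $\frac12(\cos\Theta-\cos\frac\pi M)$ for $\Theta=(2j+1)\pi/M$ and $\Theta=2j\pi/M$ respectively. In both cases $\mathbb Ee^{il\Theta}=0$ for $0<|l|<M$, so the two laws have the same moments of all orders below $M$. The law $\nu_0$ is supported in $[-1,0]$. The law $\nu_1$ is supported in $[-1,1]$, and
\[
\mathbb E_{\nu_1}\theta_+=M^{-1}\sin^2(\pi/2M)\geqslant M^{-3}.
\]
Since the means agree, $\mathbb E_{\nu_1}|\theta|-\mathbb E_{\nu_0}|\theta|\geqslant2M^{-3}$. ``Under $\nu_i$'' will mean that $\theta_1,\dots,\theta_k$ are i.i.d.\ with law $\nu_i$.

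\begin{lemma}\label{lem:mix}
Let $p_0$ be a probability density, and let $g_1,\dots,g_k$ have disjoint supports, with $|g_j|\leqslant1/2$ and $4N\int g_j^2p_0\leqslant1$. Draw $N$ points from $p_\theta\propto p_0(1+\sum_j\theta_jg_j)$. The laws of the sample under $\nu_0$ and $\nu_1$ are within $k\sqrt{2/M!}+4/N$ in total variation.
\end{lemma}
\begin{proof}
Consider a Poisson process of intensity $4Np_0(1+\sum_j\theta_jg_j)$. Its total mass is at least $2N$, so by Chebyshev's inequality it has at least $N$ points with probability at least $1-2/N$. In that case $N$ of its points, chosen at random, form an i.i.d.\ sample from $p_\theta$.

Under either prior, the restrictions of the process to the supports of the $g_j$ are independent. On the $j$th support, let $L_\theta$ be the likelihood ratio of $\theta_j=\theta$ against $\theta_j=0$. Then $\mathbb E_0L_\theta L_{\theta'}=e^{s\theta\theta'}$, with $s=4N\int g_j^2p_0\leqslant1$. Therefore
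\[
\mathbb E_0\Big(\int L_\theta\,d(\nu_0-\nu_1)\Big)^2=\sum_{l\geqslant M}\frac{s^l}{l!}\Big(\int\theta^l\,d(\nu_0-\nu_1)\Big)^2\leqslant\frac8{M!}.
\]
By Cauchy--Schwarz, each support contributes at most $\sqrt{2/M!}$.
\end{proof}

\paragraph{Cells.}
Write $y=(y_1,z)\in\R\times\R^{m-1}$ and $u=(y_1+|z|^2)/\rho$. Define the convex function
\[
U(y)=(u_+)^2\ \text{ if }y_1\geqslant-1,\qquad U(y)=\infty\ \text{ otherwise}.
\]
The \emph{bulk} $\{U=0\}$ is a convex body that does not depend on $\rho$. The \emph{shell} $\{U>0\}$ satisfies $\int_{U>0}e^{-U}=O(\rho)$.

Fix a constant $u_0\geqslant1$. In the coordinates $(u,z/\sqrt\rho)$, pack the region $\{u_0\leqslant u\leqslant u_0+1,\ z\in[\frac1{2m},\frac1m]^{m-1}\}$ with a grid of cubes of side $h$, called \emph{cells}. There are
\[
k\asymp h^{-m}\rho^{-(m-1)/2}
\]
cells, each of $y$-volume $\asymp\rho/k$. Let $\phi_j$ be the copy on cell $j$ of a fixed nonzero smooth function with values in $[0,1]$ and compact support in the open unit cube. Put
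\[
A(y)=a\sum_j\theta_j\phi_j(y).
\]
For a bounded function $g$, the integral $\sum_jg(\theta_j)\int a\phi_je^{-U}$ has standard deviation $O(a\rho/\sqrt k)=o(\gamma_0)$. In particular, $\int Ae^{-U}$, $\int A_+e^{-U}$ and $\int|A|e^{-U}$ are whp within $o(\gamma_0)$ of their means. The first has the same mean under both priors. The means of the other two are larger under $\nu_1$ by at least $c_1a\rho M^{-3}=c_1M\gamma_0$.

Let dots denote derivatives along a line with direction $(e_1,e_z)$, and put $\Gamma^2=\dot u^2+|e_z|^2/\rho$. Since $\ddot u=2|e_z|^2/\rho$ and $u\geqslant1$, on the cells we have
\begin{equation}\label{der}
\ddot U\geqslant2\Gamma^2,\qquad|\dot A|\leqslant Ca\Gamma/h,\qquad|\ddot A|\leqslant Ca\Gamma^2/h^2.
\end{equation}

\begin{lemma}\label{lem:convex}
Let $V_0(y,t)$ be convex and equal to $U(y)+\psi(t)$ for $y$ in the cells, with $\psi$ piecewise $C^2$. Let $\chi$ be continuous and piecewise linear, with $|\chi|\leqslant M^2$, $|\chi'|\leqslant1$ and $\psi''\geqslant\beta\chi'^2$ between breakpoints. Put $V=V_0-\ln(1-A(y)\chi(t))$. For small $a$, the function $V$ is convex on any slab of $t$-values in which $\partial_tV$ has no downward jump.
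\end{lemma}
\begin{proof}
Convexity is a local property, and $V=V_0$ near every point whose $y$-coordinate is outside the supports of the $\phi_j$. Consider a line through a cell, with direction $(e_1,e_z,e_t)$. Between breakpoints, \eqref{der} gives
\[
\ddot V\geqslant2\Gamma^2+\psi''e_t^2-2|\ddot A\chi+2\dot A\chi'e_t|
\geqslant2\Gamma^2+\beta\chi'^2e_t^2-CM^{-6}\Gamma^2-CM^{-1}\Gamma\sqrt\beta\,|\chi'e_t|\geqslant0.
\]
At a breakpoint, $\dot V$ jumps by $|e_t|$ times the jump of $\partial_tV$. Lines contained in a breakpoint hyperplane are handled by continuity.
\end{proof}

\paragraph{Reduction.}
In each of the four cases below we construct pairs $(P_\theta,Q_\theta)\in\cP$ such that
\begin{equation}\label{goal}
\Delta_f=0\ \text{ whp under }\nu_0,\qquad\Delta_f>\gamma_0\ \text{ whp under }\nu_1.
\end{equation}
Each $Q_\theta$ is a known translate or reflection of $P_\theta$, so the data amount to $N=2n$ draws from one density. That density has the form in Lemma~\ref{lem:mix}, apart from one negligible truncation noted below. Moreover $|g_j|\leqslant aM^2$, and $g_j$ is supported on a set of mass $O(\rho/k)$. The lemma thus applies with
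\[
N=\big\lfloor a^{-(m+4)/2}\rho^{-(m+1)/2}M^{-4m-5}\big\rfloor.
\]
Its bound tends to zero, because $k$ is polynomial in $1/a$ and $M!$ is superpolynomial. Together with \eqref{goal}, this forces the sum of the two errors to be at least $1-o(1)$ for every $2n\leqslant N$.

Choose $a$ with $\gamma\leqslant\gamma_0\leqslant2\gamma$. Up to powers of $M$, the value of $N$ is $\gamma^{-(m+4)/2}$ in case (i) and $\gamma^{-(2m+5)/4}$ in case (ii). It remains to establish \eqref{goal}, and to prove the $\gamma^{-2}$ bound in case (ii).

\subsection{The claim $f_{\epsilon,\delta}$}
Our pairs admit a reflection that exchanges $P$ and $Q$. For such pairs, the claim holds if and only if $H:=\int(q-e^\epsilon p)_+\leqslant\delta$. Taking $\omega=e^\epsilon/(1+e^\epsilon)$ also gives $\Delta_f\geqslant(H-\delta)/(1+e^\epsilon)$.

\paragraph{The class $\cS_{m+1}$.}
Take $u_0=1$, $t_*=M^2$ and $\chi(t)=\min\{|t|,t_*\}$. Let $\psi$ be even, with $\psi(0)=0$ and $\psi'(t)=\epsilon-\beta(t_*-t)_+$ for $t>0$. For a cutoff $b\in(1,\infty]$, put
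\[
p_\theta(y,t)\propto e^{-U(y)-\psi(t)}(1-A(y)\chi(t))\mathbf 1\{|t|\leqslant b\},\qquad q_\theta(y,t)=p_\theta(y,t-1).
\]
For $0<t<\min\{b,t_*\}$, the potential $V=-\ln p_\theta$ satisfies
\begin{equation}\label{slope}
\partial_tV=\epsilon-\beta(t_*-t)+\frac A{1-At}\geqslant\epsilon-\gamma_0+A.
\end{equation}
The jump of $\partial_tV$ at $0$ is upward. The jumps at $\pm t_*$ equal $-A/(1-At_*)$. By Lemma~\ref{lem:convex}, $p_\theta$ is log-concave if $b\leqslant t_*$, and also for $b=\infty$ if $A\leqslant0$.

Write $H=P_\theta(t>b-1)+I$, where $I=\int_{t\leqslant b}(q_\theta-e^\epsilon p_\theta)_+$. Under $\nu_0$ we have $A\leqslant0$, so $|\partial_tV|\leqslant\epsilon$ and $I=0$. Under $\nu_1$, inequality \eqref{slope} gives $\ell\geqslant\epsilon-\gamma_0+A$ for $1<t<\min\{b,2\}$. There $(q_\theta-e^\epsilon p_\theta)_+\geqslant p_\theta(A_+-\gamma_0)$. Provided that $b$ stays away from $1$, whp
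\[
I\geqslant c_1\int A_+e^{-U}-\gamma_0\geqslant c_1'M\gamma_0.
\]

If $\delta=0$, use $b=\infty$ under $\nu_0$ and $b=t_*$ under $\nu_1$. Then \eqref{goal} holds. Truncating at $t_*$ changes $P_\theta$ by $O(e^{-\epsilon M^2/2})=o(1/N)$ in total variation. So Lemma~\ref{lem:mix} may be applied with $b=t_*$ under both priors.

If $\delta>0$, let $\bar\theta$ be the common mean vector of the priors. As $a\to0$, the continuous function $b\mapsto P_{\bar\theta}(t>b-1)$ converges locally uniformly to
\[
\frac{e^\epsilon-1}{2(e^{\epsilon b}-1)},
\]
the value for the truncated Laplace mechanism \citep{Geng}. This limit decreases strictly from $1/2$ to $0$ on $(1,\infty)$. We can therefore choose $b$, converging to a finite limit above $1$, with $P_{\bar\theta}(t>b-1)=\delta-\gamma_0$. The quantity $P_\theta(t>b-1)$ is a ratio of affine functions of $\theta$, with coefficients $O(a/k)$ and a denominator of constant order. It equals $\delta-\gamma_0+o(\gamma_0)$ whp under both priors, and \eqref{goal} follows.

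\paragraph{The class $\cL_m$.}
Here we use ordinary cubes as cells. For $b>1/2$ and a constant $\sigma$, let
\[
q_0(y)\propto\exp\big(-|y|^2/\sigma^2-\epsilon|y_1-\tfrac12|\big)\mathbf 1\{y_1\geqslant-b\}.
\]
If $\delta=0$, take $\sigma=1$ and $b=b_0=\infty$. Otherwise, note that $Q_0(y_1>b)$ is continuous in $b$ and decreases strictly to zero. Its value at $b=1/2$ tends to $1/(2-e^{-\epsilon})>1/2$ as $\sigma\to\infty$. So we can fix $\sigma$ and $b_0>1/2$ for which it equals $\delta$ at $b=b_0$.

Pack a fixed closed cube in $\{1/2<y_1<b_0\}$ with $k\asymp h^{-m}$ cubes of side $h$, and define $A$ on them as before. Put $q_\theta\propto q_0(1+A)$ and $p_\theta(y)=q_\theta(-y)$. These densities are log-concave, because $\|\nabla^2\ln(1+A)\|=O(a/h^2)=o(1)$.

On the cells, $q_\theta/p_\theta=e^\epsilon(1+A)$. Elsewhere in $\{|y_1|\leqslant b\}$ the ratio is at most $e^\epsilon$. Thus
\[
H=Q_\theta(y_1>b)+I,\qquad I\asymp\int A_+.
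\]
Again $I=0$ under $\nu_0$, and $I\geqslant c_1M\gamma_0$ whp under $\nu_1$. This settles $\delta=0$. For $\delta>0$, choose $b\to b_0$ with $Q_{\bar\theta}(y_1>b)=\delta-\gamma_0$ and conclude as above.

\subsection{The claim $G_\mu$}
First compare the noise laws $\mathcal N(0,\mu^{-2}I)$ and $\mathcal N(0,(\mu+C\gamma)^{-2}I)$, each with a unit shift. The first satisfies the claim, and the second has $\Delta_f>\gamma$ for large $C$. Their Kullback--Leibler divergence is $O(\gamma^2)$. This proves the theorem when $\kappa=2$, that is, when $m=1$. From now on $m\geqslant2$.

For a pair $(P,Q)$ and $c\in\R$, define
\[
W(c)=\int\min\{e^{c/2}p,e^{-c/2}q\}=2\cosh(c/2)\,R_{P,Q}\Big(\frac{e^c}{1+e^c}\Big).
\]
Let $W_\mu$ be this function for the Gaussian pair. The claim is equivalent to $W\geqslant W_\mu$, and $W(0)=1-\TV(P,Q)$. Put $\tau_\mu=1-W_\mu(0)$, define $\epsilon_\mu$ by $e^{-\epsilon_\mu/2}=1-\tau_\mu$, and let $J=[\epsilon_\mu/2,2\epsilon_\mu]$.

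Let $X$ be standard normal, and let $Y$ be Cauchy with $\mathbb E\cos(xY)=e^{-|x|/2}$. Then
\[
W_\mu(c)=e^{-\mu^2/8}\,\mathbb Ee^{-|\mu X-c|/2}=e^{-\mu^2/8}\,\mathbb E\big[\cos(cY)e^{-\mu^2Y^2/2}\big].
\]
Hence there is $\lambda>0$ with $W_\mu(c)\leqslant W_\mu(0)-\lambda c^2$ for $|c|\leqslant2\epsilon_\mu$.

\begin{lemma}\label{lem:gdp}
Suppose $|\ell|\leqslant\epsilon$ for some $\epsilon\in J$. Suppose the shell has mass $r$ under both $P$ and $Q$, and that the pair conditioned on the bulk satisfies
\begin{equation}\label{bulk}
W_{\rm bulk}(c)\geqslant W_{\rm bulk}(0)-\lambda c^2/2\qquad(|c|\leqslant\epsilon).
\end{equation}
If $\TV(P,Q)\leqslant\tau_\mu-r^2/(8\lambda)$, then $T(P,Q)\geqslant G_\mu$.
\end{lemma}
\begin{proof}
For $|c|\geqslant\epsilon$ we have $W(c)=e^{-|c|/2}\geqslant W_\mu(c)$. For $|c|\leqslant\epsilon$, write $W=(1-r)W_{\rm bulk}+rW_{\rm shell}$. Since $W_{\rm shell}(c)\geqslant e^{-|c|/2}W_{\rm shell}(0)\geqslant W_{\rm shell}(0)-|c|/2$,
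\[
W(c)-W_\mu(c)\geqslant\tau_\mu-\TV(P,Q)+\lambda c^2/2-r|c|/2\geqslant0.\qedhere
\]
\end{proof}

In each class we construct pairs, depending on $\epsilon\in J$, that satisfy $|\ell|\leqslant\epsilon$, \eqref{bulk} and $r=O(\rho)$. We also find a continuous deterministic function $\bar\tau$ on $J$ such that, whp for each $\epsilon$ and uniformly in $\epsilon$,
\begin{equation}\label{tv}
\TV=\bar\tau(\epsilon)+o(\gamma_0)\ \text{ under }\nu_0,\qquad
\TV\geqslant\bar\tau(\epsilon)+c_1M\gamma_0\ \text{ under }\nu_1.
\end{equation}
This function will stay a constant below $\tau_\mu$ at the left end of $J$, and a constant above it at the right end. Choose $\epsilon$ with $\bar\tau(\epsilon)=\tau_\mu-2\gamma_0$. Since $\rho^2=\gamma_0/M$, Lemma~\ref{lem:gdp} gives the first half of \eqref{goal}. The second half follows from $\Delta_f\geqslant(\TV-\tau_\mu)/2$.

\paragraph{The class $\cS_{m+1}$.}
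Take $u_0^2>\max\{1,2\epsilon_\mu\}$ and $\chi(t)=\max\{-1,\min\{t,1\}\}$. Put
\[
\psi(t)=\tfrac\beta2\min\{t^2,1\}+\epsilon(|t|-1)_+,\qquad V_0(y,t)=\max\{\epsilon|t|,\ U(y)+\psi(t)\},
\]
and let $p_\theta=e^{-V_0}(1-A\chi)/Z$ and $q_\theta(y,t)=p_\theta(y,t-1)$. Because $\chi$ is odd, $Z\asymp1$ does not depend on $\theta$.

We have $\psi\leqslant\epsilon|t|\leqslant\psi+\epsilon$. Therefore $V_0=\epsilon|t|$ over the bulk and $V_0=U+\psi$ over the cells. Over the cells, $\partial_tV$ is $O(a)$ on $(-1,1)$ and $\pm\epsilon$ outside, so Lemma~\ref{lem:convex} gives log-concavity. The potential is $\epsilon$-Lipschitz in $t$, so $|\ell|\leqslant\epsilon$. The shell has mass $O(\rho)$. On the bulk the pair is a Laplace pair, and direct integration gives $W_{\rm bulk}(c)=e^{-\epsilon/2}$ for all $|c|\leqslant\epsilon$.

The likelihood ratio is monotone on each line with fixed $y$. That line therefore contributes $\max_s\int_{s-1}^sp_\theta(y,t)\,dt$ to the total variation distance. Over a cell, up to a reflection of $t$ and a factor $(1+O(\beta))e^{-U}/Z$, the integrand is
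\[
e^{-\epsilon(|t|-1)_+}(1+|A|\chi(t)).
\]
Its integral over $[s-1,s]$ is nondecreasing for $s\leqslant1$ and equals $1+|A|/2$ at $s=1$. After that it has derivative at most $|A|$, and it is nonincreasing for $s\geqslant1+|A|/\epsilon$. The maximum is thus $1+|A|/2+O(a^2)$, and
\[
\TV(P_\theta,Q_\theta)=\TV(P_0,Q_0)+\frac1{2Z}\int|A|e^{-U}+O(\rho\beta).
\]
Here $\rho\beta=o(\gamma_0)$. Define $\bar\tau(\epsilon)$ by dropping the error term and replacing the integral by its mean under $\nu_0$. Then \eqref{tv} holds, and $\bar\tau(\epsilon)=1-e^{-\epsilon/2}+O(\rho)$, as required.

\paragraph{The class $\cL_m$.}
Put $t=\sigma z_1$, where $\sigma$ is a large constant fixed below. Take $u_0^2>\max\{1,2\epsilon_\mu(\sigma+1)\}$, and let
\[
\tilde q(y)=\exp\big(-\max\{\epsilon|t-\tfrac12|,\ U(y)\}\big),\qquad q_\theta\propto\tilde q\,(1+A).
\]
Let $\tilde p$ and $p_\theta$ be the reflections of $\tilde q$ and $q_\theta$ in the coordinate $z_1$. On the cells and their mirror images, which are disjoint, $\tilde p=\tilde q=e^{-U}$. So \eqref{der} gives log-concavity, and $|\ell|\leqslant\epsilon$ everywhere. The shell has the same mass $O(\rho)$ under both distributions.

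On the bulk, $\ell$ depends only on $t$, whose two densities are
\[
\Omega(t)e^{-\epsilon|t\pm1/2|}/Z_\sigma,\qquad\Omega(t)=(1-t^2/\sigma^2)_+^{m/2}.
\]
Now $W_{\rm bulk}(c)=\int\sqrt{pq}\,e^{-|\ell-c|/2}$ for this conditional pair. It is even in $c$, and $\ell=2\epsilon t$ for $|t|\leqslant1/2$. Differentiating twice gives
\[
W_{\rm bulk}''(c)=\frac{W_{\rm bulk}(c)}4-\frac{\Omega(c/2\epsilon)\,e^{-\epsilon/2}}{2\epsilon Z_\sigma}\qquad(|c|<\epsilon).
\]
As $\sigma\to\infty$, we have $Z_\sigma\to2/\epsilon$, $W_{\rm bulk}\to e^{-\epsilon/2}$, and hence $W_{\rm bulk}''\to0$, uniformly over $\epsilon\in J$ and $|c|<\epsilon$. Fix $\sigma$ so large that \eqref{bulk} holds and that $1-W_{\rm bulk}(0)$ lies strictly on opposite sides of $\tau_\mu$ at the two ends of $J$. Finally,
\[
\TV(P_\theta,Q_\theta)=\frac{\frac12\int|\tilde p-\tilde q|+\int|A|e^{-U}}{\int\tilde q+\int Ae^{-U}}.
\]
Replacing the two random integrals by their means under $\nu_0$ defines $\bar\tau(\epsilon)=1-W_{\rm bulk}(0)+O(\rho)$, and \eqref{tv} holds. This completes the proof of Theorem~\ref{thm:lower}. \qed

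\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
In this appendix $n$ is large, and $X\lesssim Y$ means $X\leqslant C(\ln n)^CY$ with $C$ depending only on $d$ and $f$. Volume is denoted by $|\cdot|$. We write $p=e^{-V}$ and $\hat p=e^{-\hat V}$, and ignore the boundaries of convex sets, which are null.

We use two standard results.
\begin{itemize}
\item For a class of sets of VC dimension at most $\nu$, each of $\sup_E(P-P_n)(E)/\sqrt{P(E)}$ and $\sup_E(P_n-P)(E)/\sqrt{P_n(E)}$ exceeds $\zeta$ with probability at most $4(2n+1)^\nu e^{-n\zeta^2/4}$ \citep[Theorem 5.1]{BBL}.
\item Every log-concave density on $\R^d$ with mean zero and identity covariance satisfies $p(x)\leqslant C_de^{-|x|/C_d}$ \citep{KS}.
\end{itemize}
Ellipsoids have VC dimension at most $(d+2)^2$. By the first result and the density of our sequence, with probability at least $1-2/n$,
\begin{equation}\label{close}
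\big|\hat P(E)^{1/2}-P(E)^{1/2}\big|\leqslant3\zeta\quad\text{for all ellipsoids }E,
\end{equation}
and likewise for $Q$. We work on this event. Condition \eqref{close} is affine invariant and symmetric in $p$ and $\hat p$.

\subsection{Approximate subdifferentials}
For $x$ in the interior of $\{V<\infty\}$ and $\eta>0$, put
\[
\partial_\eta V(x)=\{\xi:V(x')\geqslant V(x)+\xi\cdot(x'-x)-\eta\ \text{ for all }x'\},\qquad
w_\eta(x)=\frac{\eta^d}{|\partial_\eta V(x)|}.
\]
The set $\partial_\eta V(x)$ is compact and convex. It has nonempty interior, since $V$ grows at least linearly.

\begin{lemma}\label{lem:geom}
(a) There are a vector $\xi_0$ and a centered ellipsoid $F$, with $|F|\geqslant w_\eta(x)/C_d$, such that
\[
|V(x+h)-V(x)-\xi_0\cdot h|\leqslant\eta\qquad(h\in F).
\]
(b) If $w_\eta(x)\leqslant w$ and $\partial_\eta V(x)\subset\Xi$ for all $x$ in a Borel set $B$, then $|B|\leqslant C_d|\Xi|w^2\eta^{-d}$.
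\end{lemma}
\begin{proof}
John's theorem gives a centered ellipsoid $E$ with $\xi_0+E\subset\partial_\eta V(x)\subset\xi_0+dE$. Its polar satisfies $\eta^d|E^\circ|\asymp_dw_\eta(x)$.

(a) Take $F=\frac\eta{4d}E^\circ$. After translating and subtracting an affine function, we may assume $x=0$, $V(0)=0$ and $\xi_0=0$. Then $V\geqslant-\eta$. For $h\in F$, every $\xi\in\partial_\eta V(0)$ has $|\xi\cdot h|\leqslant\eta/4$. In particular, using an exact subgradient, $V(sh)\geqslant-\eta/4$ for $0\leqslant s\leqslant1$.

Suppose $V(h)>\eta$. Then $V(sh)\geqslant s\eta$ for $s\geqslant1$. The three lower bounds together give $V(sh)\geqslant s\eta/2-\eta$ for all real $s$. By the Hahn--Banach theorem, some $\xi\in\partial_\eta V(0)$ has $\xi\cdot h=\eta/2$. This is a contradiction.

(b) Put $X(\xi)=\{x':\xi\in\partial_\eta V(x')\}$. Let $x\in B$, with $\xi_0$ and $E$ as above, and let $\xi\in\xi_0+E/2$. For $e\in E/2$ we have $\xi+e\in\partial_\eta V(x)$. If $x'\in X(\xi)$, adding the two defining inequalities gives $e\cdot(x'-x)\leqslant2\eta$. So $X(\xi)\subset x+4\eta E^\circ$, and $|X(\xi)|\leqslant C_dw$.

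Let $\Xi'=\{\xi\in\Xi:|X(\xi)|\leqslant C_dw\}$. We have shown that $\partial_\eta V(x)\cap\Xi'$ contains $\xi_0+E/2$. By Fubini's theorem,
\[
|B|\,\frac{\eta^d}{(2d)^dw}\leqslant\int_B|\partial_\eta V(x)\cap\Xi'|\,dx\leqslant\int_{\Xi'}|X(\xi)|\,d\xi\leqslant C_dw|\Xi|.\qedhere
\]
\end{proof}

\subsection{Where the fit is inaccurate}
Use coordinates in which $P$ has mean zero and identity covariance, and let $K=\{V\leqslant2\ln n\}$. Then $V\geqslant-C$, the convex set $K$ lies in a ball of radius $C\ln n$, and $P(K^c)\leqslant n^{-1}\int\sqrt p\lesssim1/n$. Put
\[
\eta_0=\frac1{1000\ln n},\qquad A_\eta=\{x:p(x)>0,\ |\hat V(x)-V(x)|>12\eta\}\qquad(1/n\leqslant\eta\leqslant\eta_0).
\]

\begin{lemma}\label{lem:point}
If $x\in A_\eta$ is interior to $K$, then $p(x)w_\eta(x)\lesssim1/(n\eta^2)$.
\end{lemma}
\begin{proof}
Take $F$ and $\xi_0$ from Lemma~\ref{lem:geom}, and let $\Lambda=2\ln n-\inf V+1$. For $h\in F$ we have $V(x+h)+V(x-h)\leqslant2V(x)+2\eta$, so $V(x+h)\leqslant V(x)+\Lambda$. By convexity, $p\geqslant p(x)/e$ on $x+F/\Lambda$.

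Measure $h$ in the norm whose unit ball is $F/\Lambda$. Every ball $E$ of radius $1/4$ inside the unit ball satisfies $P(x+E)\geqslant e^{-1}(4\Lambda)^{-d}p(x)|F|$. It suffices to show that this lower bound is less than $9\zeta^2/\eta^2$.

Suppose not. Then \eqref{close} gives $e^{-3\eta}\leqslant\hat P(x+E)/P(x+E)\leqslant e^{3\eta}$ for every such ball. Consider the convex function
\[
\tilde V(h)=\hat V(x+h)-V(x)-\xi_0\cdot h,
\]
which is within $\eta$ of $\ln(p/\hat p)(x+h)$ on the unit ball. The interior of each ball $E$ contains a point with $\tilde V\leqslant4\eta$ and a point with $\tilde V\geqslant-4\eta$.

The convex set $\{\tilde V\leqslant4\eta\}$ meets every $E$. It must then contain the open ball of radius $1/2$, since otherwise a separating half-space would contain some $E$. Choose $h$ of norm less than $1/4$ with $\tilde V(h)\geqslant-4\eta$. Then
\[
4\eta\geqslant\tilde V(0)\geqslant2\tilde V(h)-\tilde V(2h)\geqslant-12\eta,
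\]
which contradicts $x\in A_\eta$.
\end{proof}

The next lemma is where the dimension is saved. Write $\tau=\TV(P,Q)$ and $\bar\eta=100\eta$. For a given $c\in\R$, put
\[
B_\eta=A_\eta\cap\{|\ell-c|\leqslant\bar\eta\}.
\]

\begin{lemma}\label{lem:mass}
(a) $P(A_\eta)^{d+1}\lesssim n^{-2}\eta^{-d-4}$.

(b) Suppose $d\geqslant2$, $q=p(\cdot-v)$ with $v\neq0$, $|c|\leqslant\ln n$, and $\max\{\tau,|c|\}\geqslant c_0$ for a constant $c_0=c_0(f)>0$. Then
\begin{align}
P(B_\eta)^{d+1}&\lesssim n^{-2}\eta^{-d-3},\label{b1}\\
P(B_\eta)&\lesssim(\tau n^2\eta^{d+3})^{-1/d}+(n\eta^2)^{-2/(d+1)}.\label{b2}
\end{align}
\end{lemma}
\begin{proof}
For $x,x'\in K$ and $\xi\in\partial_\eta V(x)$,
\begin{equation}\label{support}
\xi\cdot(x'-x)\leqslant V(x')-V(x)+\eta\lesssim1.
\end{equation}
So if $|\xi|\geqslant G$, the point $x$ is within distance $\lesssim1/G$ of $\partial K$. Such points have volume $\lesssim1/G$, because $K$ has surface area $\lesssim1$.

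Discard $K^c$ and all points having an $\eta$-subgradient of norm at least $n$. This removes mass $\lesssim1/n$, which is below all the claimed bounds. Split the remainder into $O(\ln n)$ parts on which $\lambda\leqslant p<2\lambda$. By Lemma~\ref{lem:point}, on the intersection of such a part with $A_\eta$ we have $w_\eta\leqslant w$, where
\begin{equation}\label{lw}
\lambda w\lesssim\frac1{n\eta^2},\qquad\lambda\leqslant C.
\end{equation}
We will split further into $\lesssim1$ pieces. It suffices to bound $P(B)\leqslant2\lambda|B|$ for a single piece $B$.

(a) Split according to $G\leqslant1+\max_{\xi\in\partial_\eta V(x)}|\xi|<2G$, with $G=1,2,4,\dots$. Then $|B|\lesssim1/G$, and Lemma~\ref{lem:geom}(b) gives $|B|\lesssim G^dw^2\eta^{-d}$. Hence $|B|^{d+1}\lesssim w^2\eta^{-d}$. Now use \eqref{lw}.

(b) Rotate so that $x=(y,t)$ and $v=Le$, where $e$ is the unit vector along $t$ and $L>0$. Write $\xi=(\xi_y,\xi_t)$. By unimodality on each line, $\tau\leqslant L\int\max_tp(y,t)\,dy\leqslant CL$. If the piece is nonempty, then $V(x)$ and $V(x-v)$ are both at most $4\ln n$ at some point, so $L\lesssim1$.

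Let $s_0=4\bar\eta/L$. For $x\in B_\eta$ and $\xi\in\partial_\eta V(x)$, the defining inequality at $x-v$ gives $L\xi_t\geqslant\ell(x)-\eta$. Hence $\xi_t\geqslant c/L-s_0$. Split according to
\[
G\leqslant1+\max_\xi|\xi_y|<2G,\qquad s\leqslant\max\{s_0,\ \max_\xi\xi_t-c/L\}<2s,
\]
with $G=1,2,4,\dots$ and $s=s_0,2s_0,4s_0,\dots$. Each parameter takes $O(\ln n)$ values. We bound a piece $B$ in three ways.

\emph{Subgradients.} All the $\eta$-subgradients on $B$ lie in a cylinder of radius $2G$ and height $3s$. By Lemma~\ref{lem:geom}(b),
\begin{equation}\label{first}
|B|\lesssim sG^{d-1}w^2\eta^{-d}.
\end{equation}

\emph{Thickness.} We claim that each line parallel to $e$ meets $B$ in a set of diameter $\lesssim\eta/s$. Recall that $\ell(x)=V(x)-V(x-v)$ is nondecreasing on the interval of that line where both terms are finite.

Suppose $s\geqslant2s_0$, and put $b=4\bar\eta/s<L$. For $x\in B$, a subgradient with $\xi_t\geqslant c/L+s$ and the convexity of $V$ give
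\[
V(x+be)\geqslant V(x)+b(c/L+s)-\eta,\qquad V(x+be-v)\leqslant V(x)-(1-b/L)\ell(x).
\]
Subtracting, $\ell(x+be)\geqslant c+bs-\eta-\bar\eta>c+\bar\eta$. So no point at or beyond $x+be$ belongs to $B$.

Suppose $s=s_0$, so that $\eta/s\asymp L$. If $\tau\geqslant c_0$, then $L\geqslant c_0/C$, and the claim follows from the diameter of $K$. Otherwise $|c|\geqslant c_0$. The segment between two points of $B$ on the line lies in $K$, and $|\ell-c|\leqslant\bar\eta\leqslant c_0/2$ along it. Each step of length $L$ on this segment changes $V$ by at least $c_0/2$, always in the same direction. Since $|V|\lesssim1$ on $K$, the segment has length $\lesssim L$.

\emph{Projection.} Put $H=s+1/L$, so that $1\lesssim H$. On $B$ we have $|\xi_t|\leqslant|c|/L+2s\lesssim H$. By \eqref{support}, $\xi_y\cdot(y'-y)\lesssim H$ for every $y'$ in the projection of $K$ along $e$. The boundary argument above, applied to that projection, shows that the projection of $B$ has volume $\lesssim\min\{1,H/G\}$. With the thickness bound, this gives
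\begin{equation}\label{second}
|B|\lesssim\frac\eta s,\qquad|B|\lesssim\frac{\eta H}{sG}.
\end{equation}

Multiply \eqref{first} by the $(d-1)$th power of the second bound in \eqref{second}, and then by the first bound. The parameter $G$ cancels:
\begin{equation}\label{both}
|B|^d\lesssim w^2\,\frac s\eta\Big(1+\frac1{sL}\Big)^{d-1},\qquad|B|^{d+1}\lesssim w^2\Big(1+\frac1{sL}\Big)^{d-1}.
\end{equation}
Since $sL\geqslant\eta$, the second inequality and \eqref{lw} prove \eqref{b1}.

If $sL\geqslant1$, the second inequality in \eqref{both} gives $|B|^{d+1}\lesssim w^2$. If $sL<1$, the first gives
\[
|B|^d\lesssim w^2(\eta L)^{-1}(sL)^{-(d-2)}\leqslant w^2L^{-1}\eta^{-(d-1)}.
\]
Using \eqref{lw}, $d\geqslant2$ and $\tau\leqslant CL$, these two cases yield the two terms of \eqref{b2}.
\end{proof}

\subsection{The excess risk of the score}
Suppose $\Delta_f>\gamma$. Let $\omega$ attain the maximum in the definition of $\Delta_f$, and put $c=\ln(\omega/(1-\omega))$. Since $1/n<R_f(\omega)\leqslant\min\{\omega,1-\omega\}$, we have $|c|\leqslant\ln n$.

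Let $c_0=1/2-R_f(1/2)$, which is positive because $f\neq1-x$. Both Bayes risks are $1$-Lipschitz, and $R_{P,Q}(1/2)=(1-\tau)/2$. So $R_{P,Q}(\omega)<R_f(\omega)$ implies
\[
c_0<\tau/2+2|\omega-1/2|\leqslant(\tau+|c|)/2.
\]
Thus Lemma~\ref{lem:mass}(b) applies to every such pair in $\cS_d$.

Let $\mathcal E$ be the excess of \eqref{risk} over $R_{P,Q}(\omega)$. It is the integral of $\Psi=|\omega p-(1-\omega)q|$ over the set where the rule $\{S>\omega\}$ disagrees with the Bayes rule. On that set, $\Psi\leqslant\omega|p-\hat p|+(1-\omega)|q-\hat q|$. Hence $\mathcal E$ is at most
\[
\mathcal E_P=\int\Psi\,\mathbf 1\{\Psi\leqslant2\omega|p-\hat p|\}
\]
plus the analogous term for $Q$, which is treated by exchanging $P$ and $Q$. We divide the integral into three parts.
\begin{itemize}
\item Consider the set where $|\hat V-V|>12\eta_0$, including points where exactly one of $p,\hat p$ vanishes. It contributes at most twice its mass under $P+\hat P$. This is $\lesssim n^{-2/(d+1)}$, by Lemma~\ref{lem:mass}(a) applied to $(p,\hat p)$ and to $(\hat p,p)$.
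\item The set where $|\hat V-V|\leqslant24/n$ contributes $O(1/n)$.
\item Suppose $12\eta<|\hat V-V|\leqslant24\eta$, with $\eta=2^{-j}\eta_0\geqslant1/n$. The indicator then forces $\Psi\leqslant50\eta\,\omega p$. As $\Psi=\omega p|1-e^{\ell-c}|$, the point lies in $B_\eta$.
\end{itemize}
It follows that
\begin{equation}\label{excess}
\mathcal E_P\lesssim n^{-2/(d+1)}+\max_{1/n\leqslant\eta\leqslant\eta_0}\eta P(B_\eta).
\end{equation}
Since $d\leqslant m+1$, the first term is at most $n^{-4/(2m+5)}\leqslant n^{-2/(m+4)}$.

\paragraph{General claims.}
Put $r=n^{-2/(m+4)}$. In both classes, Lemma~\ref{lem:mass} gives $P(B_\eta)^{d+1}\lesssim(r/\eta)^{m+4}$. Because $m+4\geqslant d+1$, we obtain $\eta P(B_\eta)\lesssim r$ when $\eta\geqslant r$. The same bound is trivial when $\eta<r$. Hence $\mathcal E\lesssim r$.

\paragraph{Gaussian claims.}
We first prove the margin condition
\begin{equation}\label{margin}
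(P+Q)(|\ell-c|\leqslant\bar\eta)\lesssim\tau\eta\qquad(\eta\leqslant\eta_0).
\end{equation}
By symmetry we may assume $c\geqslant0$. A subscript $\mu$ refers to the Gaussian pair, so that $R_f=R_{P_\mu,Q_\mu}$. With $\sigma=q/(p+q)$, the formula
\[
R_{P,Q}(\omega')=\omega'-\int(p+q)(\omega'-\sigma)_+
\]
extends the Bayes risk to all real $\omega'$. The difference $R_f-R_{P,Q}$ vanishes outside $[0,1]$, so its global maximum is at $\omega$. Taking a second difference with any step $h>0$ gives
\[
\int(p+q)(h-|\sigma-\omega|)_+\leqslant\int(p_\mu+q_\mu)(h-|\sigma_\mu-\omega|)_+.
\]
Since $\sigma$ is the logistic function of $\ell$,
\[
1-e^{-|\ell-c|}\leqslant\frac{|\sigma-\omega|}{\omega(1-\omega)}\leqslant e^{|\ell-c|}-1.
\]
Choosing $h=4\omega(1-\omega)\bar\eta$ therefore yields
\[
(P+Q)(|\ell-c|\leqslant\bar\eta)\leqslant2(P_\mu+Q_\mu)(|\ell_\mu-c|\leqslant8\bar\eta).
\]
The density of $\ell_\mu$ under $Q_\mu$ is the $\mathcal N(\mu^2/2,\mu^2)$ density $\varphi$. Under $P_\mu$ it is $e^{-z}\varphi(z)$. Since $c\leqslant\ln n$, we have $\varphi(z)\asymp\varphi(c)$ for $|z-c|\leqslant1/\ln n$. So the right side is at most $C\eta\varphi(c)$. On the other hand, $R_{P,Q}(\omega)<R_f(\omega)$ gives
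\[
\tau\geqslant\int(q-e^cp)_+>\int_c^\infty(1-e^{c-z})\varphi(z)\,dz\geqslant\frac{\varphi(c)}{C\ln^2n}.
\]
This proves \eqref{margin}.

Now put $r=n^{-4/(2m+5)}$. If $\tau\eta^2\leqslant r$, then \eqref{margin} gives $\eta P(B_\eta)\lesssim r$. Otherwise $\tau\eta^2>r$, and in particular $\eta>\sqrt r$. For $\cL_d$ we have $n^{-2}=r^{d+5/2}$, and Lemma~\ref{lem:mass}(a) gives
\[
(\eta P(B_\eta))^{d+1}\lesssim n^{-2}\eta^{-3}\leqslant r^{d+1}.
\]
For $\cS_d$ we have $n^{-2}=r^{d+3/2}$, and \eqref{b2} gives
\[
\eta P(B_\eta)\lesssim\Big(\frac{n^{-2}}{\tau\eta^3}\Big)^{1/d}+\big(n^{-2}\eta^{d-3}\big)^{1/(d+1)}
\leqslant\big(n^{-2}r^{-3/2}\big)^{1/d}+\big(n^{-2}r^{-1/2}\big)^{1/(d+1)}=2r.
\]
By \eqref{excess}, $\mathcal E\lesssim r$ in both classes.

\paragraph{Conclusion.}
For large $C$ and $n$, the hypothesis on $\gamma$ ensures $\gamma\geqslant\mathcal E+2\varepsilon_n$. On the event of Appendix~\ref{app:I}, the statistic at $\omega$ is then at most
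\[
R_{P,Q}(\omega)+\mathcal E+\varepsilon_n<R_f(\omega)-\varepsilon_n,
\]
so the auditor rejects. The total failure probability is at most $2/n+\alpha/2\leqslant\alpha$. \qed

\section{Proof of Theorem \ref{thm:band}}\label{app:band}
Take $f=f_{1,0}$, and consider the auditor that accepts exactly when $f^{lower}\geqslant g_{\gamma_n}$. If $T(P,Q)\ngeqslant g_{\gamma_n}$ and the band covers, this auditor rejects. Its type II error is therefore at most $\alpha$.

By Theorem~\ref{thm:lower}, it rejects some pair in $\cP$ with $T(P,Q)\geqslant f$ with probability at least $1-\alpha-o(1)$. Rejection means that $f^{lower}(x)<f(x+\gamma_n)-\gamma_n$ for some $x\leqslant1-\gamma_n$. With probability at least $1-\alpha$ we also have $f\leqslant T(P,Q)\leqslant f^{upper}$. Intersecting the two events proves the theorem. \qed

\end{document}
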